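# Proportional Fairness and Transience in Infinite Wireless Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—For finitely many users, the existence of a proportionally fair power allocation is governed by the zero pattern of the interference coupling. We solve the corresponding problem for infinite periodic networks with independent log-normal shadowing. Each user has finitely many interferers, and the coupling graph is connected. The interference functions are log-convex and satisfy a regularity condition that includes the linear case. The symmetry group and the positive shadowing variance are arbitrary. We show that a stationary optimizer exists if and only if one period of the network satisfies the known finite criterion and random walk on the coupling graph is transient. The optimizer is then unique up to scaling. In particular, a planar network of this kind never has one. Under the finite criterion alone, the fair signal-to-interference ratios (SIRs) are still well defined. If the graph also has one end, they have finite moments of all orders. The loss caused by noise under an average power budget $P$ is then of order $1/P$ in the transient case, and at least of order $P^{-\theta}$, for some $\theta<1$, in the recurrent case.**

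***Index Terms*—Interference functions, matrix scaling, Nash bargaining, power control, proportional fairness, random walk, shadowing.**

## I. Introduction

The users of a wireless network disturb one another, so their transmit powers have to be chosen jointly. A standard choice maximizes the product of the SIRs. This is the Nash bargaining rule [2], known in networking as proportional fairness [3].

A cellular network repeats the same local structure over a large area, and its links are distorted by random shadowing. A rule suits such a network only if neither the SIRs nor the powers degenerate as the area grows. We study this question directly on the infinite network, and find an obstruction that the finite theory cannot detect.

We first recall what is known.

### A. Proportional Fairness in Finite and Large Systems

An *interference function* $\mathcal I$ is a nonnegative, monotone and positively homogeneous function of the power vector $p$. It is *log-convex* if $\log\mathcal I(e^s)$ is convex in $s$. For $K$ users, Boche and Schubert [1] studied

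$$\inf_{p>0}\ \sum_{k=1}^K\log\frac{\mathcal I_k(p)}{p_k}.\tag{1}$$

Suppose that the $\mathcal I_k$ are log-convex and strictly monotone, and that each interferer alone causes positive interference. They showed that (1) is attained exactly when the dependency matrix has *total support* [1, Theorem 5]. This means that row and column permutations make it block-diagonal, with irreducible blocks and a positive main diagonal. Equivalently, it is the pattern of a doubly stochastic matrix [5]. For linear interference, (1) is the matrix scaling problem of Sinkhorn and Knopp [4]. Power constraints for finite systems were added in [6].

For large random networks, power control with prescribed SIR targets was studied in [7], [8]. Proportional fairness in an infinite Poisson network was analyzed in [9] for Aloha, where the variables are access probabilities. The scaling of large dense random matrices is treated in [10], [11].

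The closest mathematical results come from stochastic homogenization and random surfaces. Stationary correctors are known to exist in dimension $d\ge3$ for uniformly elliptic equations [12], [13]. See [14] for superlinear nonlinearities and [15], [16] for disordered gradient models. These results concern Euclidean space or lattices, and energies that grow at least quadratically. The terms of (1) grow only linearly in $s=\log p$, and their curvature vanishes when one interferer dominates. Thus, these results do not apply to (1), even for linear interference on $\mathbb Z^3$.

### B. Network Model

The users form a countably infinite set $\mathcal K$. Receiver $k$ is disturbed by the transmitters in a finite nonempty *dependency set* $\mathsf L(k)$. The pairs $(k,l)$ with $l\in\mathsf L(k)$ are called *links*.

The network is *periodic*: a group $\Gamma$ acts freely on $\mathcal K$, has $N<\infty$ orbits, and preserves the links. We fix a set $\mathcal C$ containing one user from each orbit.

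*Definition 1:* The *reduced dependency matrix* $\bar D\in\{0,1\}^{N\times N}$ has $\bar D_{ab}=1$ if a receiver in orbit $a$ is disturbed by a transmitter in orbit $b$. The *coupling graph* $\mathcal X$ joins two users if they belong to a common dependency set.

We assume throughout that $\mathcal X$ is connected. It is *transient* if simple random walk on it has a positive probability of never returning, and *recurrent* otherwise. It has *one end* if every vertex set with finite edge boundary is finite or has a finite complement.

For a vector $v$, write $\operatorname{osc}v=\max v-\min v$.

*Definition 2:* An interference function $\mathcal F$ is *regular* if it is positive at every coordinate unit vector, $f(z)=\log\mathcal F(e^z)$ is twice continuously differentiable, and there is a $\beta\ge1$ such that

$$e^{-\beta(1+\operatorname{osc}z)}(\operatorname{osc}v)^2\le v^Tf''(z)v\le\beta\|v\|^2\quad\text{for all }z,v.\tag{2}$$

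This is a quantitative strengthening of the monotonicity and strict log-convexity conditions in [1].

*Example 1:* A linear function with positive coefficients is regular. Here $v^Tf''(z)v$ is the variance of $v$ under the probability vector $f'(z)$, whose entries are at least a constant times $e^{-\operatorname{osc}z}$. Averaging these bounds shows that the fast-fading model $\mathcal F(p)=\exp\mathbb E\log\sum_lg_lp_l$ is regular whenever $\mathbb E|\log g_l|<\infty$ for all $l$.

The interference at receiver $k$ is

$$\mathcal I_k(p)=\mathcal F_k\big((e^{\xi_{kl}}p_l)_{l\in\mathsf L(k)}\big),$$

and its SIR is $p_k/\mathcal I_k(p)$. The functions $\mathcal F_k$ are regular and $\Gamma$-periodic. The shadowing variables $\xi_{kl}$ are independent $\mathcal N(0,\sigma^2)$, with any $\sigma>0$. **The assumptions of this subsection apply to all results below.**

*Example 2:* The hexagonal layout with six interferers per receiver has $N=1$ and a recurrent coupling graph with one end. The lattice $\mathbb Z^d$, $d\ge2$, with the $3^d-1$ surrounding sites as interferers, also has one end. It is transient exactly when $d\ge3$.

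### C. Problem Formulation and Contributions

A random field is *stationary* if its joint law with $\xi$ is invariant under $\Gamma$. It may depend on all of $\xi$ and on additional randomness. Its mean per user is $\mathsf M[Y_k]=N^{-1}\sum_{k\in\mathcal C}\mathbb EY_k$.

*Definition 3:* A power allocation $p=e^s$ is *admissible* if it is stationary and $\mathbb E|s_k-s_l|<\infty$ for all $k,l$.

The analogue of (1) is

$$PF=\inf_{s\text{ admissible}}G(s),\qquad G(s)=\mathsf M\Big[\log\frac{\mathcal I_k(e^s)}{e^{s_k}}\Big].\tag{3}$$

We answer the three questions of [1] for this problem.

1) *Boundedness:* $PF>-\infty$ if and only if a row permutation of $\bar D$ has a positive main diagonal (Section II).

2) *Existence:* The infimum is attained if and only if $\bar D$ has total support **and $\mathcal X$ is transient**. This is the main result (Theorem 4 in Section V).

3) *Uniqueness:* An optimizer is unique up to scaling. Under total support, all minimizing sequences have the same limiting SIRs, even if no optimizer exists (Section III).

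Neither the strength of the shadowing nor the choice of regular interference functions enters these criteria.

The main technical step is in Section IV. Under total support and with one end, it bounds all negative moments of the curvature at the fair operating point, for every $\sigma$. Under the same two assumptions, Section VI shows that transience decides the cost of a finite power budget. Section VII identifies (3) as the limit of (1) when $\Gamma=\mathbb Z^d$, $d\ge2$, and $\bar D$ has total support.

Several ideas are borrowed. Variance bounds through the linearized equation go back to Naddaf and Spencer (see [12]). The recurrent case uses a slowly varying shift in the manner of [17], [18]. Concentration of a difference of optimal values was used for a Peierls argument in [19]. The averaging in Lemma 6 is related to the Courant–Lebesgue lemma.

## II. Interference Coupling and Boundedness

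### A. Notation and Tools

Norms and inner products are those of $\ell^2$ unless marked otherwise. Constants $c,C>0$ may change from line to line. They never depend on the parameter $\mu$ introduced in Section III.

For $h:\mathcal K\to\mathbb R$, put
$$\nabla h_k=(h_l-h_k)_{l\in\mathsf L(k)},\qquad\omega_k(h)=\operatorname{osc}\nabla h_k.$$
By connectivity, $|h_k-h_l|$ is at most a sum of $\operatorname{dist}(k,l)$ terms $\omega_j(h)$. The adjoint of $\nabla$ is $(\nabla^*W)_l=\sum_kW_{kl}-\sum_mW_{lm}$. A row stochastic array $W$ on the links is therefore doubly stochastic exactly when $\nabla^*W=0$.

Let $f_k(z)=\log\mathcal F_k(e^z)$, so that $G(s)=\mathsf M[f_k(\xi_k+\nabla s_k)]$. Monotonicity and homogeneity make $f_k'$ a probability vector. Its entries are positive: if $|\mathsf L(k)|\ge2$, each is nonnegative and, by (2), strictly increasing in its own coordinate. Positivity at the unit vectors gives a constant $C_0$ with $|f_k(z)-\max z|\le C_0$. Hence

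$$|f_k(\xi_k+v)-\max v|\le Z_k:=C_0+\|\xi_k\|_\infty.\tag{4}$$

Every orbit of links has exactly one member with its receiver in $\mathcal C$, and exactly one with its transmitter in $\mathcal C$. For jointly stationary $W$ and $h$, with $W$ bounded and $h$ integrable, this gives

$$\mathsf M[\langle W_k,\nabla h_k\rangle]=\mathsf M[h_k(\nabla^*W)_k].\tag{5}$$

If an admissible $s$ is truncated at $\pm T$, its increments converge in $L^1$ as $T\to\infty$. Thus bounded fields suffice in (3). For the same reason, $\mathsf M[\langle W_k,\nabla s_k\rangle]=0$ for every admissible $s$ and periodic doubly stochastic $W$.

We use the following known facts.

- **F1** [20, Chs. 4, 5]. Let $F$ be measurable with $|F(\xi+a)-F(\xi)|\le\Lambda\|a\|$ for all $a\in\ell^2$, and let $m$ be its mean or a median. Then $\mathbb P(|F-m|\ge r)\le2e^{-r^2/(2\sigma^2\Lambda^2)}$. If $F$ has Gâteaux gradient $F'$, then $\operatorname{Var}F\le\sigma^2\mathbb E\|F'\|^2$.
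- **F2** (Cameron–Martin formula [20] and Cauchy–Schwarz). For $a\in\ell^2$, we have $\mathbb P(\xi+a\in\mathcal E)^2\le e^{\|a\|^2/\sigma^2}\mathbb P(\xi\in\mathcal E)$.
- **F3** [21, Ch. 2]. Fix a user $o$. If $\mathcal X$ is transient, there is a square-summable unit flow from $o$ to infinity. If it is recurrent, there are finitely supported $u$ with $u_o=1$ and arbitrarily small Dirichlet energy. That energy bounds $\|\nabla u\|^2$ up to a constant, since the ends of a link are at bounded distance.
- **F4** [21], [22]. The graph $\mathcal X$ is quasi-isometric to a Cayley graph of $\Gamma$. Groups with two ends are virtually $\mathbb Z$, and groups with infinitely many ends are nonamenable. Hence, if $\mathcal X$ is transient, it has one end or $\Gamma$ is nonamenable. If $\mathcal X$ is recurrent, its balls of radius $r$ have $O(r^2)$ vertices (Varopoulos).
- **F5** [23]. If $\Gamma$ is nonamenable, there is a finite $\Sigma\subset\Gamma$ such that $\operatorname{Var}F\le C\sum_{g\in\Sigma}\mathbb E(F(g\xi)-F(\xi))^2$ for all $F\in L^2$.

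### B. Boundedness of the Cost Function

*Theorem 1:* We have $PF>-\infty$ if and only if a row permutation of $\bar D$ has a positive main diagonal. If (3) is attained, then $\bar D$ has total support.

*Proof:* A positive diagonal lifts to a periodic permutation matrix $W$ on the links. By (4),
$$G(s)\ge\mathsf M[\langle W_k,\nabla s_k\rangle-Z_k]=-\mathsf M[Z_k].$$
If there is no positive diagonal, Hall's theorem gives a set of rows of $\bar D$ supported on a smaller set of columns. Put $s=-t$ on the orbits of these columns and $s=0$ elsewhere. Then $G(s)\le C-t/N\to-\infty$.

Now let $s$ be optimal, and put $W_k=f_k'(\xi_k+\nabla s_k)$. For $k$ in orbit $a$, let $Q_{ab}$ be the sum of $\mathbb EW_{kl}$ over $l$ in orbit $b$. The matrix $Q$ is row stochastic and has the pattern $\bar D$. Adding $t$ to $s$ on orbit $b$ and differentiating at $t=0$ gives $\sum_aQ_{ab}=1$. ■

From here on, we assume that $\bar D$ has total support, except in the statement of Theorem 4.

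*Lemma 1:* There is a periodic doubly stochastic $W^0$ whose entries on the links are at least some $w_0>0$. For finitely supported $h$,

$$\sum_k\max\nabla h_k\ge w_0\sum_k\omega_k(h)\ge w_0\|h\|_\infty.\tag{6}$$

For admissible $s$, the cost $G(s)$ is the mean per user of the left side of

$$f_k(\xi_k+\nabla s_k)-\langle W_k^0,\nabla s_k\rangle\ge w_0\omega_k(s)-Z_k.\tag{7}$$

*Proof:* Take a doubly stochastic matrix with pattern $\bar D$, and divide each entry equally among the corresponding links of a receiver. Then $\max v-\langle W_k^0,v\rangle\ge w_0\operatorname{osc}v$. With (4) and $\nabla^*W^0=0$, this gives (7) and the first inequality in (6). For the second, every level strictly between $0$ and an extreme value of $h$ is crossed within some dependency set. ■

## III. Uniqueness of the Fair Operating Point

### A. A Regularized Problem

For $0<\mu\le1$, we add the penalty $\mu s_k^2/2$ to the cost of each user. The optimality condition is

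$$\nabla^*W+\mu s=0,\qquad W_k=f_k'(z_k),\qquad z_k=\xi_k+\nabla s_k.\tag{8}$$

*Lemma 2:* There is a set of full measure, invariant under $\Gamma$ and under addition of $\ell^2$ arrays, on which (8) has a measurable equivariant solution $s^\mu(\xi)$. It satisfies $|s_k^\mu|\le C/\mu$, and $s^\mu(\xi+a)-s^\mu(\xi)\in\ell^2$ for all $a\in\ell^2$.

*Proof:* Starting from $s^{(0)}=0$, iterate
$$T_\xi s=s-\eta\big(\nabla^*f'(\xi+\nabla s)+\mu s\big).$$
We have $T_\xi s-T_\xi s'=(I-\eta(\nabla^*\tilde A\nabla+\mu))(s-s')$, where $\tilde A$ is block-diagonal and $0\preceq\tilde A\preceq\beta$. For small $\eta$, this contracts by the factor $1-\eta\mu$ in $\ell^2$. By (5), it does the same for stationary fields in the norm $\mathsf M[s_k^2]^{1/2}$. So the iterates $s^{(t)}$ converge geometrically in mean square, and thus pointwise almost surely. The limit $s^\mu$ solves (8), which implies $|s^\mu_k|\le C/\mu$.

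Suppose that the iterates converge pointwise at $\xi$, and let $a\in\ell^2$. Let $h$ be the fixed point of the $\ell^2$ contraction $h\mapsto T_{\xi+a}(s^\mu+h)-T_\xi s^\mu$. Let $S_t$ be the same map with $s^{(t)}$ in place of $s^\mu$. The $S_t$ are uniform contractions, and $S_th\to h$ in $\ell^2$ by dominated convergence. The differences $h^{(t)}=s^{(t)}(\xi+a)-s^{(t)}(\xi)$ obey $h^{(t+1)}=S_th^{(t)}$, so they converge to $h$. ■

We now write $z$ and $W$ for the quantities in (8) at $s^\mu$. Put
$$b_k(v)=f_k(z_k+v)-f_k(z_k)-\langle W_k,v\rangle,\qquad\psi(t)=\min(t,t^2).$$
Taylor's formula for $\operatorname{osc}v\le1$, and convexity beyond that range, give

$$b_k(v)\ge\tfrac12e^{-\beta(2+\operatorname{osc}z_k)}\psi(\operatorname{osc}v).\tag{9}$$

For $a,h\in\ell^2$, define

$$B_\xi(a,h)=\sum_kb_k(a_k+\nabla h_k)+\frac\mu2\|h\|^2,\qquad V_\xi(a)=\min_hB_\xi(a,h).\tag{10}$$

By (8) and strict convexity, the minimizer is $h=s^\mu(\xi+a)-s^\mu(\xi)$. The function $V_\xi$ is convex, and is touched from above at $a$ by $B_\xi(\cdot,h)$. It is therefore differentiable, with gradient $\delta W:=W(\xi+a)-W(\xi)$.

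Since $0\preceq f_k''\preceq\beta$, we have $\|\delta W\|^2\le\beta\langle\delta W,a+\nabla h\rangle$. Together with $\nabla^*\delta W=-\mu h$, this yields

$$\beta^{-1}\|\delta W\|^2+\mu\|h\|^2\le\langle\delta W,a\rangle.\tag{11}$$

*Lemma 3:* Every bounded admissible $s$ satisfies

$$\mathsf M\big[b_k(\nabla(s-s^\mu)_k)\big]\le G(s)-G(s^\mu)+\tfrac\mu4\mathsf M[s_k^2].\tag{12}$$

In particular, $G(s^\mu)\to PF$ as $\mu\to0$. Moreover, uniformly in $\mu$,

$$\mathbb E\,\omega_k(s^\mu)\le C,\qquad|\mathbb Es_k^\mu|\le C,\qquad\mathbb EW_{kl}\ge\bar w>0,\tag{13}$$

and, for each $\delta>0$,

$$\mathbb P(\mu|s_k^\mu|>\delta)\le C_\delta e^{-c_\delta/\mu}.\tag{14}$$

*Proof:* By (5) and (8),
$$\mathsf M[\langle W_k,\nabla(s-s^\mu)_k\rangle]=\mu\mathsf M[s_k^\mu(s_k^\mu-s_k)]\ge-\tfrac\mu4\mathsf M[s_k^2].$$
This proves (12). Taking $s=0$ and using (7) gives the first bound in (13). Equations (5) and (8) also give $\mathsf M[s_k^\mu]=0$, so the second bound follows by connectivity.

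For a suitable constant $C$, we have $\operatorname{osc}z_k\le C$ with probability at least $1/2$. The entries of $f_k'$ are bounded below on this set, because they are positive, continuous and unchanged by adding a constant to $z_k$. This gives the third bound.

Finally, (11) implies $\mu\|h\|^2\le\beta\|a\|^2/4$. Now F1 gives (14). ■

### B. The Proportionally Fair SIRs

*Theorem 2:* Let $\bar D$ have total support. As $\mu\to0$, the increments of $s^\mu$ converge in probability to those of a field $s^*$, which is a function of $\xi$ defined up to an additive constant. Let $z^*,W^*,b^*$ be the associated quantities, and let $\gamma_k^*=\exp(-f_k(z_k^*))$ be the associated SIRs.

1) Every admissible $s$ satisfies
$$\mathsf M\big[b_k^*(\nabla(s-s^*)_k)\big]\le G(s)-PF.\tag{15}$$

2) The SIRs of every minimizing sequence converge in probability to $\gamma^*$. Any optimizer equals $e^{s^*}$ up to a common, possibly random, factor.

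3) $W^*$ is doubly stochastic. Changing finitely many of the powers $e^{s_k^*}$ cannot increase the product of the affected SIRs.

*Proof:* Take a bounded $s$ with $G(s)\le PF+\epsilon$. For small $\mu$, the left side of (12) is at most $2\epsilon$. The variables $\operatorname{osc}z_k$ are tight by (13). By (9), $\omega_k(s-s^\mu)$ is therefore small in probability when $\epsilon$ and then $\mu$ are small. Hence the increments of $s^\mu$ are Cauchy in probability.

Fatou's lemma turns (12) into (15), first for bounded $s$ and then, by truncation, in general. Part 2) follows from (9), (15) and connectivity.

By (8) and (14), $\nabla^*W^*=0$. For finitely supported $h$, convexity then gives
$$\sum_k[f_k(z_k^*+\nabla h_k)-f_k(z_k^*)]\ge\langle W^*,\nabla h\rangle=0.$$
This proves 3). ■

So the fair power *ratios* always exist. It remains to decide whether they come from a stationary allocation.

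## IV. Moments of the Fair SIRs

The curvature of $f_k$ is small when $\operatorname{osc}z_k$ is large. We first show that such imbalances are exponentially unlikely, jointly over any set of receivers.

*Lemma 4:* There are $c_0,C>0$ such that every finite $\mathcal U\subset\mathcal K$ satisfies
$$\mathbb E\exp\Big(c_0\sum_{k\in\mathcal U}\operatorname{osc}z_k\Big)\le C^{|\mathcal U|}.$$

*Proof:* For each $k\in\mathcal U$, fix $l_k\in\mathsf L(k)$ and an integer $t_k\ge0$. Let $a$ equal $t_k$ on the link $(k,l_k)$ and vanish elsewhere. Put $t=\sum_kt_k$. Raising the shadowing by $a$ changes the optimal cost by
$$D(\xi)=\int_0^1\langle W(\xi+\tau a),a\rangle\,d\tau=\langle W(\xi),a\rangle+V_\xi(a).$$
Since $V_\xi\ge0$, (13) gives $\mathbb ED\ge\bar wt$.

For $a'\in\ell^2$, we have
$$D(\xi+a')=\langle W(\xi),a\rangle+V_\xi(a+a')-V_\xi(a').$$
The gradient in $a'$ is $W(\xi+a'+a)-W(\xi+a')$. Its entries lie in $[-1,1]$, so (11) bounds its squared norm by $\beta t$. Thus $D$ is Lipschitz with constant $\sqrt{\beta t}$.

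Let $\mathcal E$ be the event that $z_{kl_k}+t_k\le\max z_k$ for all $k\in\mathcal U$. On $\mathcal E$, adding $a_k$ leaves $\max z_k$ unchanged. Choosing $h=0$ in (10) gives
$$D\le\sum_{k\in\mathcal U}[f_k(z_k+a_k)-f_k(z_k)]\le2C_0|\mathcal U|.$$
If $\bar wt\ge4C_0|\mathcal U|$, then F1 yields $\mathbb P(\mathcal E)\le2e^{-c_1t}$ with $c_1=\bar w^2/(8\sigma^2\beta)$. Hence $\mathbb P(\mathcal E)\le C^{|\mathcal U|}e^{-c_1t}$ in all cases.

Every outcome belongs to such an event with $t_k=\lfloor\operatorname{osc}z_k\rfloor$. Summing over all choices of $(l_k,t_k)$ proves the lemma with $c_0=c_1/2$. ■

The rate $c_0$ can be far smaller than $\beta$. To improve it, we show that a large imbalance cannot occur in isolation. For a finite set $\mathcal U$, let $\partial\mathcal U$ be its outer vertex boundary in $\mathcal X$. Let $\mathcal U^+$ consist of $\mathcal U$ and all $k$ for which $\mathsf L(k)$ meets $\mathcal U$.

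*Lemma 5:* Suppose that $\mu|s^\mu|\le w_0/(2|\mathcal U|)$ on $\mathcal U$. With $Z=\frac4{w_0}\sum_{k\in\mathcal U^+}Z_k$, we have
$$\min_{\partial\mathcal U}s^\mu-Z\le s_l^\mu\le\max_{\partial\mathcal U}s^\mu+Z,\qquad l\in\mathcal U.$$

*Proof:* Write $s=s^\mu$. Put $h=(s-\max_{\partial\mathcal U}s)_+$ on $\mathcal U$ and $h=0$ elsewhere. On $\mathcal U\cup\partial\mathcal U$, both $h$ and $s-h$ are nondecreasing functions of $s$. Each dependency set either lies in this union or misses $\mathcal U$. Therefore
$$\max\nabla s_k=\max\nabla(s-h)_k+\max\nabla h_k\quad\text{for all }k.$$
By (6), (4), convexity and (8),
$$w_0\|h\|_\infty-2\sum_{k\in\mathcal U^+}Z_k\le\sum_k[f_k(z_k)-f_k(z_k-\nabla h_k)]\le-\mu\langle s,h\rangle\le\frac{w_0}2\|h\|_\infty.$$
Thus $\|h\|_\infty\le Z$. The same argument with $h=\min(s-\min_{\partial\mathcal U}s,0)$ on $\mathcal U$ proves the lower bound. ■

Define the *effective curvature*
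$$\rho_k=\mu+e^{-\beta(2+\operatorname{osc}z_k)}.$$

*Lemma 6:* If $\mathcal X$ has one end, then $\sup_{\mu,k}\mathbb E\rho_k^{-q}<\infty$ for every $q>0$.

*Proof:* By periodicity, it suffices to treat one receiver $j$. Let $\mathcal U_r$ be the ball of radius $r$ around a point of $\mathsf L(j)$, so that $\mathsf L(j)\subset\mathcal U_1$. Say that a set $\mathcal A$ *splits* another set if both $\mathcal A$ and its complement meet it.

For every $m$, there is an $R$ with the following property: any $\mathcal A$ that splits $\partial\mathcal U_1,\ldots,\partial\mathcal U_R$ also splits $\mathsf L(k)$ for at least $m$ receivers $k\in\mathcal U_R^+$. Otherwise, take a pointwise subsequential limit of counterexamples as $R\to\infty$. The limit splits every $\partial\mathcal U_r$, so it is infinite and has an infinite complement. It splits fewer than $m$ dependency sets, so its edge boundary is finite. This is impossible with one end.

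Let $\mathcal E$ be the event that $\mu|s^\mu|\le w_0/(2|\mathcal U_R|)$ on $\mathcal U_R$. Let $Z$ be the quantity of Lemma 5 for $\mathcal U_R$. On $\mathcal E$, that lemma shows that $\{s^\mu>t\}$ splits $\partial\mathcal U_1,\ldots,\partial\mathcal U_R$ whenever
$$\min_{\mathsf L(j)}s^\mu+Z<t<\max_{\mathsf L(j)}s^\mu-Z.$$
The levels $t$ for which $\{s^\mu>t\}$ splits $\mathsf L(k)$ form an interval of length $\omega_k(s^\mu)$. Integrating over $t$ gives
$$m(\omega_j(s^\mu)-2Z)\le\sum_{k\in\mathcal U_R^+}\omega_k(s^\mu).$$
Since $|\omega_k(s^\mu)-\operatorname{osc}z_k|\le2Z_k$, it follows that on $\mathcal E$,
$$\operatorname{osc}z_j\le\frac1m\sum_{k\in\mathcal U_R^+}\operatorname{osc}z_k+C\sum_{k\in\mathcal U_R^+}Z_k.$$

Choose $m\ge2q\beta/c_0$. The last sum has all exponential moments. By Cauchy–Schwarz and Lemma 4, $\mathbb E[\rho_j^{-q}1_{\mathcal E}]\le C$. By (14), the complement of $\mathcal E$ contributes at most $C\mu^{-q}e^{-c/\mu}$, which is bounded. ■

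*Theorem 3:* Let $\bar D$ have total support, and let $\mathcal X$ have one end. Then $\gamma_k^*$ and $e^{s_k^*-s_l^*}$ have finite moments of all positive and negative orders.

*Proof:* By Lemma 6 and Fatou's lemma, $\operatorname{osc}z_k^*$ has all exponential moments. So does $\omega_k(s^*)$, and hence so does each $|s_k^*-s_l^*|$. The claim for $\gamma_k^*$ follows from (4). ■

## V. Existence of a Proportionally Fair Optimizer

Replacing $(\xi,s)$ by $(\xi+\nabla u,s-u)$ changes no SIR. This symmetry forces the fair powers to fluctuate.

*Lemma 7:* If $u$ is finitely supported and $u_o-u_x=2T>0$, then

$$\mathbb P(|s_o^*-s_x^*|\ge T)\ge\tfrac14\exp(-\|\nabla u\|^2/\sigma^2).\tag{16}$$

*Proof:* The field $h=s^\mu(\xi+\nabla u)-s^\mu(\xi)$ minimizes $B_\xi(\nabla u,\cdot)$. Comparison with $-u$ gives
$$\sum_kb_k(\nabla(h+u)_k)\le\mu\|u\|^2/2.$$
By (9) and (13), $\omega_k(h+u)\to0$ in probability as $\mu\to0$. By F2, convergence in probability is preserved when $\xi$ is shifted by $\nabla u$. Thus $Y=s_o^*-s_x^*$ satisfies $Y(\xi+\nabla u)=Y(\xi)-2T$ almost surely.

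If $\mathbb P(|Y|\ge T)\ge1/2$, we are done. Otherwise, $|Y(\xi+\nabla u)|\ge T$ with probability at least $1/2$, and F2 gives (16). ■

For the opposite direction, say that a nonnegative $\vartheta\in\ell^2(\mathcal K)$ *controls* a finitely supported vector $\nu$ if

$$|\langle\nu,h\rangle|\le\sum_k\vartheta_k\omega_k(h)\quad\text{for all }h\in\ell^2.\tag{17}$$

If $\mathcal X$ is transient, every point mass $\delta_o$ is controlled. To see this, take the flow in F3 and assign each edge to a receiver whose dependency set contains both endpoints. Let $\vartheta_k$ be the total absolute flow assigned to $k$.

*Lemma 8:* If $\mathcal X$ has one end and $\vartheta$ controls $\nu$, then $\operatorname{Var}\langle\nu,s^\mu\rangle\le C\|\vartheta\|^2$.

*Proof:* Let $A$ have the diagonal blocks $f_k''(z_k)$, and put $\phi=(\nabla^*A\nabla+\mu)^{-1}\nu$. By (8), the quotient $h=(s^\mu(\xi+ta)-s^\mu(\xi))/t$ solves
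$$(\nabla^*A^t\nabla+\mu)h=-\nabla^*A^ta.$$
The blocks of $A^t$ are averaged Hessians. They are uniformly bounded and converge to those of $A$ as $t\to0$, so $A^t\to A$ strongly. Hence the Gâteaux gradient of $\langle\nu,s^\mu\rangle$ is $-A\nabla\phi$. Its squared norm is at most $\beta\langle\nu,\phi\rangle$.

By (2) and $\sum_k\omega_k(\phi)^2\le C\|\phi\|^2$,
$$\langle\nu,\phi\rangle=\langle\nabla\phi,A\nabla\phi\rangle+\mu\|\phi\|^2\ge c\sum_k\rho_k\omega_k(\phi)^2.$$
Combining this with (17) and Cauchy–Schwarz gives $\langle\nu,\phi\rangle\le C\sum_k\vartheta_k^2/\rho_k$. Now apply F1 and Lemma 6. ■

*Theorem 4:* Under the assumptions of Section I-B, problem (3) has an optimizer if and only if $\bar D$ has total support and $\mathcal X$ is transient. The optimizer is unique up to a common factor, and it can be chosen as a function of $\xi$.

*Proof:* Suppose that $s$ is optimal. Then $\bar D$ has total support by Theorem 1, and $s$ has the increments of $s^*$ by Theorem 2. Stationarity gives
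$$\sup_x\mathbb P(|s_o-s_x|\ge T)\le2\max_{k\in\mathcal C}\mathbb P(|s_k|\ge T/2),$$
which tends to zero as $T\to\infty$. If $\mathcal X$ were recurrent, F3 and Lemma 7, with $x$ outside the support of $u$, would make the left side at least $1/4$ for every $T$. So $\mathcal X$ is transient.

Conversely, assume total support and transience. We claim that

$$\sup_{\mu,k}\mathbb E|s_k^\mu|<\infty.\tag{18}$$

If $\mathcal X$ has one end, this follows from Lemma 8 and (13).

Otherwise, $\Gamma$ is nonamenable by F4. Apply F5 to the indicator of $\{s_k^\mu>t\}$ and integrate over $t$. This gives
$$\tfrac12\mathbb E|s_k^\mu-\mathbb Es_k^\mu|\le\int\mathbb P(s_k^\mu>t)\,\mathbb P(s_k^\mu\le t)\,dt\le C\sum_{g\in\Sigma}\mathbb E|s_{g^{-1}k}^\mu-s_k^\mu|.$$
The right side and $|\mathbb Es_k^\mu|$ are bounded by (13). This proves (18).

By Komlós' theorem [24], an $L^1$-bounded sequence has a subsequence whose Cesàro means, and those of every further subsequence, converge almost surely to an integrable limit. Apply this to $(s_k^\mu)_{k\in\mathcal C}$ along a sequence $\mu\to0$, and extend the limit equivariantly to a field $\hat s$. It is admissible.

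The Cesàro means form a minimizing sequence, because $G$ is convex and $G(s^\mu)\to PF$. The expression in (7) is bounded below by $-Z_k$, so Fatou's lemma gives $G(\hat s)\le PF$. Uniqueness is part of Theorem 2. ■

*Corollary 1:* For $\Gamma=\mathbb Z^d$, problem (3) has an optimizer if and only if $\bar D$ has total support and $d\ge3$.

*Remark 1:* If $N=1$ and there is no shadowing, equal powers give a doubly stochastic $W$, so they are optimal in every dimension. In the plane, arbitrarily weak shadowing removes every stationary optimizer.

## VI. Noise and Power Constraints

We now add unit noise and an average power budget $P\ge1$. The loss per user is
$$\Delta(P)=\inf\Big\{\mathsf M\Big[\log\frac{\mathcal I_k(p)+1}{p_k}\Big]:p\text{ admissible},\ \mathsf M[p_k]\le P\Big\}-PF.$$
Scaling bounded, nearly optimal fields shows that $\Delta(P)\to0$. To find the rate, we need the moments of the optimal powers.

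*Lemma 9:* If $\mathcal X$ is transient and has one end, then the optimizer constructed above satisfies $\mathbb Ee^{\lambda|\hat s_k|}<\infty$ for all $\lambda>0$.

*Proof:* See the Appendix. ■

*Theorem 5:* Let $\bar D$ have total support, and let $\mathcal X$ have one end.

1) If $\mathcal X$ is transient, then $c/P\le\Delta(P)\le C/P$ for all $P\ge1$.

2) If $\mathcal X$ is recurrent, there is a $\theta<1$ such that $\Delta(P)\ge cP^{-\theta}$ for all $P\ge1$.

*Proof:* The loss of a feasible allocation $p=e^s$ is

$$\epsilon=(G(s)-PF)+\mathsf M[\log(1+1/\mathcal I_k(p))].\tag{19}$$

We have $\mathcal I_k(p)\le e^{Z_k}\sum_{l\in\mathsf L(k)}p_l$. By Markov's inequality, $\mathcal I_k(p)\le CP$ with probability at least $1/2$. Thus $\epsilon\ge c/P$.

In the transient case, take $p=Pe^{\hat s}/\mathsf M[e^{\hat s_k}]$. Then
$$\epsilon\le P^{-1}\mathsf M[e^{\hat s_k}]\,\mathsf M[\gamma_k^*e^{-\hat s_k}].$$
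Both means are finite by Lemma 9 and Theorem 3. This proves 1).

For 2), it suffices to consider small $\epsilon$. Put $\ell=\lfloor\epsilon^{-1/6}\rfloor$, choose users $o,x$ at distance $\ell$, and let $T=\alpha\log\ell$. By the quadratic growth in F4, the function
$$u_y=2T\Big(1-\frac{\log(1+\operatorname{dist}(o,y))}{\log(1+\ell)}\Big)_+$$
satisfies $\|\nabla u\|^2/\sigma^2\le C_1\alpha^2\log\ell$. Fix $\alpha\in(0,1]$ with $C_1\alpha\le1/8$, and put $\delta=\ell^{-\alpha/8}/40$. By Lemma 7, after possibly exchanging $o$ and $x$,

$$\mathbb P(s_x^*-s_o^*\ge T)\ge5\delta.\tag{20}$$

Let $h=s-s^*$. By (9), (15), Theorem 3 and Cauchy–Schwarz, $\mathbb E\min(\omega_k(h),1)\le C\sqrt\epsilon$. Let $H$ be the oscillation of $h$ on $\{o,x\}\cup\mathsf L(o)$. It is bounded by a sum of at most $C_2\ell$ terms $\omega_k(h)$. Each exceeds $1/\ell$ with probability at most $C\ell\sqrt\epsilon$. Hence $\mathbb P(H>C_2)\le C/\ell$.

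For small $\epsilon$, each of the four events
$$H>C_2,\qquad f_o(z_o^*)>T/2,\qquad p_x>NP/\delta,\qquad1/\mathcal I_o(p)>2N\epsilon/\delta$$
has probability at most $\delta$. For the last three, apply Markov's inequality together with Theorem 3, the power budget, and (19), respectively.

By (20), some outcome has $s_x^*-s_o^*\ge T$ and avoids all four events. For this outcome,
$$\log\frac{2N^2P\epsilon}{\delta^2}\ge\log\frac{p_x}{\mathcal I_o(p)}\ge s_x^*-s_o^*-f_o(z_o^*)-2H\ge\frac T2-2C_2.$$
Consequently, $P\epsilon\ge c\ell^{\alpha/4}\ge c\epsilon^{-\alpha/24}$. This proves 2) with $\theta=(1+\alpha/24)^{-1}$. ■

## VII. Convergence of the Finite Bargaining Outcomes

Let $\Gamma=\mathbb Z^d$. For large $L$, identifying users modulo $L\mathbb Z^d$ gives a wrap-around network with $K=NL^d$ users and independent shadowing on its links. By (7) and (2), problem (1) for this network has an optimizer $e^{s^L}$, unique up to scaling. Let $v_L$ be its expected cost per user.

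*Theorem 6:* Let $\Gamma=\mathbb Z^d$ with $d\ge2$, and let $\bar D$ have total support. Then $v_L\to PF$ as $L\to\infty$. The power ratios and SIRs of any fixed finite set of users converge in distribution, jointly with the shadowing, to those of $e^{s^*}$.

*Proof:* Each coordinate of an iterate in the proof of Lemma 2 depends on finitely many shadowing variables. So the iterate can be used, at the same expected cost, in every sufficiently large wrap-around network. These costs approach $G(s^\mu)$, and hence $\limsup v_L\le PF$.

By (7), the increments of $s^L$ are bounded in $L^1$. Let $\tilde s$ have the increments of a subsequential limit in law, taken jointly with $\xi$. These increments are stationary and integrable. Put $\bar W=\mathbb EW^*$ and
$$\tilde G(s)=\mathsf M[f_k(\xi_k+\nabla s_k)-\langle\bar W_k,\nabla s_k\rangle].$$
The subtracted term has mean zero for $s^L$ and for $s^\mu$, and the integrand is at least $-Z_k$. Fatou's lemma gives $\tilde G(\tilde s)\le\liminf v_L$ along the subsequence.

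Next, $\omega_k(s^\mu)\le C/\rho_k+2Z_k$. If $\rho_k\le2\mu$, this follows from $|s^\mu|\le C/\mu$. Otherwise, it follows from the definition of $\rho_k$. By Lemma 6, the increments of $s^\mu$ are therefore uniformly integrable, and $\tilde G(s^*)=PF$. With $h=\tilde s-s^*$, we obtain

$$\tilde G(\tilde s)=PF+\mathsf M[b_k^*(\nabla h_k)]+\mathsf M[\langle W_k^*-\bar W_k,\nabla h_k\rangle].\tag{21}$$

The last term vanishes. Indeed, let $\bar h$ be the average of the translates of $h$ over a box in $\mathbb Z^d$. The field $h-\bar h$ is stationary and integrable, so (5) lets us replace $h$ by $\bar h$ in that term. By stationarity, the average can be transferred to $W^*-\bar W$. As the box grows, this average tends to zero boundedly, by the ergodic theorem.

Thus $PF+\mathsf M[b_k^*(\nabla h_k)]\le\liminf v_L\le PF$ along the subsequence. By (9), $h$ is constant. Every subsequence has a further subsequence of this kind, so both claims follow. ■

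## VIII. Conclusion

For periodic networks with connected coupling, regular interference functions and independent log-normal shadowing, the existence of a stationary fair power allocation depends only on the coupling pattern. Besides the finite criterion of [1], exactly one further condition is needed: transience of the coupling graph.

Planar networks fail this condition. Under total support, their fair SIRs converge and have finite moments of all orders. However, no stationary allocation produces these SIRs, and a finite power budget approaches the optimal cost more slowly than in three dimensions.

We have not determined the best exponent in Theorem 5. Interference of infinite range, random user positions and nonsmooth interference functions are not covered.

## Appendix: Proof of Lemma 9

Fix $t>0$. Translates of a vector controlling $\delta_o$ control the translated point masses, and they tend weakly to zero in $\ell^2$. By averaging widely separated translates, we find a finitely supported probability vector $\nu$ controlled by some $\vartheta$, with $t\|\vartheta\|$ as small as we wish. Let $X=\langle\nu,s^\mu\rangle$, and define
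$$U_\xi(\tau)=\min_{h\in\ell^2}\big[B_\xi(0,h)+t|X+\langle\nu,h\rangle-\tau|\big].$$
This function is convex and nonnegative, and it vanishes at $\tau=X$. For $T>0$, put $D(\xi)=U_\xi(T)-U_\xi(0)$. Then

$$X\ge T\quad\text{implies}\quad D\le0.\tag{22}$$

We first bound the Lipschitz constant of $D$. Let $h_a=s^\mu(\xi+a)-s^\mu(\xi)$. Equation (8) gives $B_{\xi+a}(0,h)=B_\xi(a,h_a+h)-V_\xi(a)$. Therefore
$$U_{\xi+a}(\tau)=\min_h\big[B_\xi(a,h)+t|X(\xi)+\langle\nu,h\rangle-\tau|\big]-V_\xi(a).$$
Let $h^\tau$ be the minimizer, and put $\tilde W^\tau=f'(z+a+\nabla h^\tau)$. As for (10), the gradient of $D(\xi+a)$ in $a$ is $\tilde W^T-\tilde W^0$. Optimality means that
$$\nabla^*(\tilde W^\tau-W)+\mu h^\tau=-\alpha_\tau\nu,$$
where $\alpha_\tau\in[-t,t]$ is a subgradient of $t|\cdot|$ at $X(\xi)+\langle\nu,h^\tau\rangle-\tau$. Subtract the equations for $\tau=T$ and $\tau=0$, and test with $h^T-h^0$. This gives
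$$\beta^{-1}\|\tilde W^T-\tilde W^0\|^2\le(\alpha_0-\alpha_T)\langle\nu,h^T-h^0\rangle\le(\alpha_0-\alpha_T)T\le2tT.$$
The middle inequality is the monotonicity of subgradients. So $D$ is Lipschitz with constant $\sqrt{2\beta tT}$.

Next, we bound the median of $D$. By (9), there is a $\kappa>0$ with
$$B_\xi(0,h)\ge\kappa\sum_k\rho_k\psi(\omega_k(h)).$$
Let $\mathcal E$ be the event that $t\vartheta_k\le\kappa\rho_k$ for all $k$. By Lemma 6, $\mathbb P(\mathcal E^c)\le Ct^2\|\vartheta\|^2$, and we choose $\nu$ so that this is at most $1/4$. On $\mathcal E$, every $\omega\ge0$ satisfies
$$t\vartheta_k\omega\le\kappa\rho_k\psi(\omega)+\frac{t^2\vartheta_k^2}{4\kappa\rho_k}.$$
Let $S$ be the sum over $k$ of the last term. By (17), $t|\langle\nu,h\rangle|\le B_\xi(0,h)+S$. Hence $U_\xi(T)\ge t|X-T|-S$, while $U_\xi(0)\le t|X|$. Thus, on $\mathcal E$,
$$D\ge tT-2t|X|-S.$$
Both $\mathbb E|X|$ and $\mathbb ES$ are bounded uniformly in $\mu$. So there is a $T_0$, independent of $\mu$, such that $\mathbb P(D\ge tT/2)>1/2$ for $T\ge T_0$.

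Now F1 and (22) give
$$\mathbb P(X\ge T)\le2\exp\big(-tT/(16\sigma^2\beta)\big),\qquad T\ge T_0.$$
The same argument applies to $-X$. Taking $t>32\sigma^2\beta\lambda$ yields $\sup_\mu\mathbb Ee^{2\lambda|X|}<\infty$. By convexity and Fatou's lemma, the bound passes to $\langle\nu,\hat s\rangle$.

Finally, $\hat s_k-\langle\nu,\hat s\rangle$ is a finite combination of increments of $s^*$. It has all exponential moments by Theorem 3, and Cauchy–Schwarz completes the proof. ■
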